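# The Gain Needed for Consensus of Linear Agents under Directed Switching Networks with Known Spectral Gap and Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how large the modal coupling gain of a linear multi-agent system (MAS) must be when its network switches among directed graphs. The designer knows only the number $m\ge3$ of agents, a dwell time $h$ and a lower bound $\lambda$ on the spectral gaps of the Laplacians. For a mode with growth rate $a>0$, the critical gain over all such networks is, up to absolute constant factors,
$$\frac a\lambda+\frac{m}{\lambda h}\,(ah)^{\frac{m-1}{m^2-3m+3}}.$$
No eigenvectors or edge weights enter. An explicit sufficient gain is also given, and for fixed $m$ it is exact to two terms as $ah\to\infty$. If the dwell time is replaced by a bound $M\lambda$ on the weights, the critical gain for fixed $m$ is $(a/\lambda)M^{(m-2)^2/(m-1)+o(1)}$ as $M\to\infty$.

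**Keywords:** Consensus, Multi-agent system, Switching network, Spectral gap, Dwell time.

## 1 Introduction

For identical linear agents on a fixed graph, a synchronizing gain can be computed from a single number, the spectral gap of the Laplacian (Tuna, 2008). Ong and Canyakmaz (2022) obtain such a rule for switching networks. They use the compensator of Scardovi and Sepulchre (2009) and give each mode of the agent its own gain $\gamma$. If the mode grows at rate $a$ and the smallest gap is $\lambda$, their condition is $\gamma>a/\lambda$, both for a fixed directed graph and for switching undirected graphs. For switching directed graphs with a dwell time, they show that a sufficiently large gain works, through an estimate that involves the eigenvectors of every Laplacian.

Other treatments of directed switching also use more than the gap. The dwell-time condition of Wen and Ugrinovskii (2014) compares the Lyapunov matrices of different graphs, and the analysis of Moreau (2004) relies on upper and lower bounds on the coupling. Bounds that use only eigenvalues are known for a single discrete-time Markov chain (Jerison, 2013; Szehr et al., 2015), but they do not identify the worst switching signal.

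This work asks whether the gap, the dwell time $h$ and the number $m$ of agents suffice to choose the modal gain under directed switching, and what that gain is. They do suffice. For $m\ge3$ and $a>0$, the worst-case critical gain satisfies
$$\gamma^*\asymp\frac a\lambda+\frac m{\lambda h}(ah)^{1/\beta},\qquad \beta:=m-2+\frac1{m-1},\tag{1}$$
with constants independent of all four parameters. The second term is the cost of directed switching. As $h\to0$ it grows like $h^{-1/3}$ for three agents, $h^{-4/7}$ for four and $h^{-9/13}$ for five.

The fractional exponent comes from a signal with two time scales. Information creeps along a path for a time much longer than $h$, and is then erased by heavy edges that are present for time exactly $h$. To the author's knowledge, neither (1) nor its counterpart without dwell time has appeared before.

Section 2 collects standard facts, and Section 3 states three contraction estimates whose proofs are in the Appendix. Section 4 defines the critical gain. Section 5 gives an explicit gain, Section 6 proves (1), and Section 7 replaces the dwell time by a bound on the weights. An example and conclusions follow in Sections 8 and 9.

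Throughout, $m\ge3$ and $d:=m-1$, so that $\beta=d-1+1/d$, $d\le4\beta/3$ and $m\le2\beta$. The vector of ones is $1_m$, a prime denotes transposition, and $\mathcal N$ is the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere. Matrix inequalities are entrywise. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants.

## 2 Preliminaries

Agent $i$ listens to agent $j\ne i$ with weight $\alpha_{ij}\ge0$, and $\alpha_{ii}=0$. The Laplacian has entries $L_{ij}=-\alpha_{ij}$ for $i\neq j$ and $L_{ii}=\sum_j\alpha_{ij}$. It acts on the disagreement space $\mathbb R^m/\mathrm{span}\{1_m\}$, which is given the norm $\max_ix_i-\min_ix_i$. Let $\mu_1,\dots,\mu_d$ be its eigenvalues on that space.

**Definition 1.** The *gap* of $L$ is $\min_k\mathrm{Re}\,\mu_k$. It is positive exactly when the graph has a rooted spanning tree.

**Definition 2.** The *Dobrushin coefficient* of a stochastic matrix $W$ is its operator norm on the disagreement space:
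$$\delta(W)=\tfrac12\max_{i,k}\sum_j|W_{ij}-W_{kj}|=1-\min_{i,k}\sum_j\min\{W_{ij},W_{kj}\}.$$

Let $L(t)$ be piecewise constant, and let $W$ be the transition matrix of $\dot x=-L(t)x$ over some interval. The *activity* of the interval is $v:=\int\mathrm{tr}\,L(t)\,dt$. The following facts are standard.

- **(D1)** $W$ is stochastic, $\delta(W)\le1$, and $\delta$ is submultiplicative.
- **(D2)** $W\ge e^{-v}(I+U)$, where $U_{ij}=\int\alpha_{ij}(t)\,dt$. This follows from the Peano–Baker series of the nonnegative matrix $(\mathrm{tr}\,L)I-L$.
- **(D3)** Row $i$ of $W$ is the final distribution of a particle that starts at $i$, traverses the interval backward in time, and jumps from $k$ to $j$ at rate $\alpha_{kj}$.
- **(D4)** $\prod_k\mu_k=\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}\alpha_{ij}$, where $\mathcal T$ runs over the $m^d$ spanning trees directed toward a root. This is the matrix-tree theorem.

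Two further known results are used.

**(P1)** If $f$ is a phase-type density with $m$ phases, then $f(t)/t^{m-1}$ is nonincreasing on $t>0$ (O'Cinneide, 1999; Yao, 2002). Consequently, every Laplacian satisfies
$$e^{-L(t+u)}\le(1+u/t)^d\,e^{-Lt},\qquad t>0,\ u\ge0.\tag{2}$$
To see this for a strongly connected graph, start the chain at $i$ and kill it at rate $\epsilon$ in state $j$. The killing time has density $\epsilon[e^{-(L+\epsilon e_je_j')t}]_{ij}$. Divide by $\epsilon$ and let $\epsilon\to0$. Other graphs follow by continuity.

**(P2)** If $H$ is a stable proper rational function of degree at most $k$, its impulse response, viewed as a measure, has total variation at most $(2k+1)\|H\|_\infty$ (see Boyd and Doyle, 1987, for discrete time). Complex coefficients are allowed. Indeed, the atom at zero has modulus at most $\|H\|_\infty$. The Hankel operator of the remaining density $f$ has rank at most $k$ and norm at most $\|H\|_\infty$. Setting $u=u'$ in its singular value expansion $f(u+u')=\sum_j\sigma_j\phi_j(u)\psi_j(u')$ gives $\int|f|\le2\sum_j\sigma_j$.

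## 3 Special Classes of Time Intervals

The later proofs cut time into intervals of three kinds. The first is a long interval with one graph. Its estimate adapts the Blaschke-product method of Szehr et al. (2015) to continuous time.

**Lemma 1.** *Let $L$ have gap at least 1, let $0<\kappa<1$ and put $q=(1+\kappa)/(1-\kappa)$. Then, for all $t\ge0$,*
$$\delta(e^{-Lt})\le4m^3q^{m-2}e^{-\kappa t}.$$

The second is a short interval with one graph. Here heavy edges improve the guaranteed contraction by one power of $t$.

**Lemma 2.** *Let $L$ have gap at least 1. Then, for all $t>0$,*
$$1-\delta(e^{-Lt})\ge8^{-d}\min\{1,t/d\}^{d-1}\min\{1,t\,\mathrm{tr}\,L/d^2\}.$$

The third is an interval with any number of switches but little activity.

**Lemma 3.** *Let $L(t)$ have gap at least 1 throughout an interval of length $T$ and activity at most 1. Then the transition matrix of the interval satisfies*
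$$1-\delta(W)\ge e^{-1}\Big(\frac{T}{m^48^d}\Big)^d.$$

## 4 The Controller and Its Critical Gain

Consider agents $\dot w_i=Aw_i+Bu_i$ with the compensator of Ong and Canyakmaz (2022),
$$\dot\eta_i=(A+BK)\eta_i+\Phi\sum_j\alpha_{ij}(t)(\eta_j-\eta_i+w_i-w_j),\qquad u_i=K\eta_i,$$
where $A+BK$ is Hurwitz. The network satisfies the following assumptions.

**(A1)** $L(t)$ takes values in a finite set of Laplacians, each with gap at least $\lambda>0$.

**(A2)** $L(t)$ is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge h>0$.

The set in (A1) is unknown to the designer. The variables $z_i=w_i-\eta_i$ obey
$$\dot z_i=Az_i+\Phi\sum_j\alpha_{ij}(t)(z_j-z_i).$$
If they reach consensus, then $\eta_i\to0$. Hence the closed-loop states $(w_i,\eta_i)$ reach consensus exactly when the $z_i$ do.

The gain is modal. That is, $\Phi=Q\Gamma Q^{-1}$, where $Q^{-1}AQ$ is in Jordan form and $\Gamma$ is positive diagonal, with one value on each Jordan block or conjugate pair of blocks. The MAS then splits into systems
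$$\dot x_i=Jx_i+\gamma\sum_j\alpha_{ij}(t)(x_j-x_i),\tag{3}$$
where $J$ is a Jordan block whose eigenvalue has real part $a$.

**(A3)** $a>0$.

Blocks with $a\le0$ reach consensus for every $\gamma>0$, by estimate (6) below.

Define the *rate* of a signal as $\liminf_{t\to\infty}-t^{-1}\ln\delta(W(t))$, where $\dot W=-L(t)W$ and $W(0)=I$. Let $\rho(\tau)$ be the infimum of the rates of all signals satisfying (A1) and (A2) with $\lambda=1$ and $h=\tau$. This function is nondecreasing, and constant signals show that $\rho\le1$. Put
$$F(\tau):=\tau\rho(\tau),\qquad\gamma^*:=\frac1{\lambda h}\inf\{\tau:F(\tau)>ah\}.\tag{4}$$
The next lemma shows that $\gamma^*$ is the critical gain.

**Lemma 4.** *Suppose (A3) holds. If $\gamma>\gamma^*$, then (3) reaches consensus exponentially for every signal satisfying (A1) and (A2). If $0<\gamma<\gamma^*$, the disagreement is unbounded for some initial state and some such signal consisting of strongly connected graphs.*

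**Proof:** Let $W(t)$ be the transition matrix of $\dot x=-\gamma L(t)x$. Rescaling time shows that the infimum of its possible rates is $F(\gamma\lambda h)/h$. Since $\rho$ is nondecreasing, this exceeds $a$ when $\gamma>\gamma^*$ and is less than $a$ when $\gamma<\gamma^*$. The first claim now follows from
$$x_i(t)-x_k(t)=e^{Jt}\sum_j\big(W_{ij}(t)-W_{kj}(t)\big)x_j(0).$$

For the second, choose a signal for which the rate of $W$ is below $a$. Add $\epsilon(I-1_m1_m'/m)$ to each Laplacian. This makes the graphs strongly connected, raises the gaps by $\epsilon$ and multiplies $\delta(W(t))$ by $e^{-\gamma\epsilon t}$. For small $\epsilon$, some $e^{at}|W_{ij}(t)-W_{kj}(t)|$ is therefore unbounded. Take $x_j(0)$ to be an eigenvector of $J$ and all other initial states to be zero. $\square$

## 5 Consensus under Long Dwell Times

**Theorem 1.** *Under (A1)–(A3), the following hold.*

*(i) For every $0<\kappa<1$,*
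$$\gamma^*\le\frac1{\kappa\lambda h}\Big(ah+(m-2)\ln\frac{1+\kappa}{1-\kappa}+\ln(4m^3)\Big).$$

*(ii) For fixed $m$ and $ah\to\infty$,*
$$\gamma^*=\frac a\lambda+\frac{(m-2)\ln(ah)+O(1)}{\lambda h}.$$

*(iii) For fixed $ah$ and $m\to\infty$,*
$$(1-o(1))\frac m{\lambda h}\le\gamma^*\le(2+o(1))\frac m{\lambda h}.$$

**Proof:** With dwell time $\tau$, the interval $[0,t]$ meets at most $1+t/\tau$ dwell intervals. Lemma 1 and (D1) give $F(\tau)\ge\kappa\tau-\ln(4m^3q^{m-2})$, which proves (i). The upper bound in (ii) follows with $\kappa=1-1/(ah)$. The upper bound in (iii) follows by letting $m\to\infty$ and then $\kappa\to0$.

For the lower bounds, alternate every $\tau$ time units between a directed path with unit weights and its reversal. Both have gap 1. In the coordinates $x_{k+1}-x_k$, their system matrices are $\mathcal N-I$ and $\mathcal N'-I$. The map over one period is thus $V'V$, where $V=e^{-\tau}e^{\mathcal N\tau}$. Hence
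$$F(\tau)\le-\ln\|V\|_2.\tag{5}$$

The corner entry of $V$ is $e^{-\tau}\tau^{m-2}/(m-2)!$. If $F(\tau)>ah$, then $\tau>ah$, and (5) gives
$$\tau>ah+(m-2)\ln(ah)-\ln\big((m-2)!\big).$$
This proves (ii).

For (iii), take $\tau=cm$ with $0<c<1$. Note that $V_{jk}=\Pr(X=k-j)$, where $X$ is Poisson with mean $\tau$. Put $l=\lceil m^{3/4}\rceil$ and $b=m^{2/3}$. Let $\xi$ be the indicator vector of $\{1,\dots,l\}$, and let $\zeta$ be that of the integers in $[\tau-b,\tau+l+b]$. For large $m$ both sets lie in $\{1,\dots,d\}$. Chebyshev's inequality gives
$$\|V\|_2\ge\frac{\xi'V\zeta}{\|\xi\|_2\|\zeta\|_2}\ge\frac{l(1-\tau/b^2)}{\sqrt{l(l+2b+1)}}\to1.$$
So $F(cm)\to0$, and $\gamma^*\lambda h\ge cm$ for large $m$. $\square$

## 6 Consensus under an Arbitrary Dwell Time

The gain in Theorem 1(i) grows like $1/h$ as $h\to0$, which is more than is needed. The main result gives the correct order for all parameter values.

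**Theorem 2.** *There are absolute constants $c,C>0$ such that, under (A1)–(A3), for all $m\ge3$ and all $a,\lambda,h>0$,*
$$c\Big(\frac a\lambda+\frac m{\lambda h}(ah)^{1/\beta}\Big)\le\gamma^*\le C\Big(\frac a\lambda+\frac m{\lambda h}(ah)^{1/\beta}\Big).$$

**Proof:** Write $\tau=d\theta$. The proof establishes
$$F(d\theta)\ge(2^{-18}\theta)^\beta\quad\text{for }0<\theta\le1,\tag{6}$$
$$F(d\theta)\le(2^{11}\theta)^\beta\quad\text{for }0<\theta\le10^{-12},\tag{7}$$
and then inverts these bounds. The constants are not optimized.

*Proof of (6).* Take any signal with gaps at least 1 and dwell time $\tau$. Cut its dwell intervals into cells with lengths in $[\tau,2\tau)$. Group consecutive cells into windows of
$$n_0=\lceil m^48^d\theta^{-1/d}\rceil$$
cells each. Let $W$ be the transition matrix of one window.

Suppose the window has activity at most 1. Its length is at least $m^48^d\theta^{1-1/d}$, so Lemma 3 gives $1-\delta(W)\ge e^{-1}\theta^{d-1}$.

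Otherwise, the activities $v_k$ of its cells satisfy $\sum_k\min\{1,v_k/d^2\}\ge d^{-2}$. Applying Lemma 2 to each cell gives $\delta(W)\le\exp(-8^{-d}d^{-2}\theta^{d-1})$.

In both cases $\delta(W)\le\exp(-8^{-d}m^{-2}\theta^{d-1})$. Each window is shorter than $2n_0\tau$, so
$$F(\tau)\ge\frac{8^{-d}m^{-2}\theta^{d-1}}{2n_0}\ge\frac{\theta^\beta}{4m^664^d}.$$
Since $4m^664^d\le2^{13d}\le2^{18\beta}$, this proves (6).

*The signal for (7).* Put
$$\Lambda=\ln(1/\theta),\quad T=d\theta^{1-1/d},\quad r=\lceil d/\Lambda\rceil,\quad\ell=d-r,\quad\omega=\Lambda/\theta.$$
Then $T\ge\tau$, $\ell\ge1$ and $\omega\ge1$. Place the agents in positions $0,1,\dots,d$. The agent in position 0 listens to nobody. The signal repeats a round consisting of three steps.

1. *Path phase, of length $T$.* Each position $j\ge1$ listens to position $j-1$ with weight 1.
2. *Relabelling.* The agents in positions $1,\dots,r$ take positions $\ell+1,\dots,d$. Those in positions $r+1,\dots,d$ take positions $1,\dots,\ell$, in order.
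3. *Recall phase, of length $\tau$.* Each position $1\le j\le\ell$ listens to $j-1$ with weight 1. Each position $j>\ell$ listens to $\ell$ with weight $\omega$.

In the order of positions, each Laplacian is triangular with gap 1. The signal is periodic, uses at most $2d$ graphs and has dwell time $\tau$.

*Its rate.* Start the particle of (D3) in position $\ell$ at the end of $N$ rounds. Position 0 is absorbing, so the Dobrushin coefficient of these rounds is at least the probability that the particle avoids position 0.

Number the rounds in the order in which the particle meets them. Drive its unit-rate jumps by a Poisson clock. Let $X_n$ and $Y_n$ count the ticks in the recall and path phases of round $n$. These variables are independent and Poisson, with means $\tau$ and $T$. Add one further independent variable $X_{N+1}$ of mean $\tau$.

Drive the jumps along heavy edges by a second, independent clock of rate $\omega$. It rings in all $N$ recall phases with probability $(1-e^{-\omega\tau})^N=(1-\theta^d)^N$.

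Define
$$D_1=0,\qquad D_{n+1}=\max\{0,D_n+X_n+Y_n-r\}.$$
Suppose that the second clock rings in every recall phase and that $D_n+X_n<\ell$ for all $n\le N+1$. Then the particle enters round $n$ at a position at least $\ell-D_n$. Indeed, if this holds for $n$, the particle leaves the recall phase at a position between $\ell-D_n-X_n\ge1$ and $\ell$. Undoing the relabelling adds $r$, and the path phase subtracts at most $Y_n$. The result is at least $\ell-D_{n+1}\ge1$. In particular, the particle avoids position 0.

Unrolling the recursion gives
$$D_n+X_n=\max_{0\le j<n}\Big(X_n+\sum_{i=n-j}^{n-1}(X_i+Y_i)-jr\Big).$$
A Poisson variable of mean $\nu$ is at least $k$ with probability at most $\nu^k/k!$. Hence
$$\Pr(D_n+X_n\ge\ell)\le p:=\sum_{j\ge0}\frac{(\tau+j(T+\tau))^{\ell+jr}}{(\ell+jr)!}.$$
The events $\{D_n+X_n<\ell\}$ are decreasing in independent variables, so they are positively correlated (Harris, 1960). The particle therefore avoids position 0 with probability at least
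$$(1-\theta^d)^N(1-p)^{N+1},\tag{8}$$
provided $p<1$.

It remains to bound $p$. Since $(r-1)\Lambda\le d$, the term $j=0$ is at most $e^d\theta^{d-r}\le e^{2d}\theta^{d-1}$. For $j\ge1$, put $k=(j-1)r$, so that $\ell+jr=d+k$. The corresponding term is at most
$$\frac{(3jT)^d}{d!}\cdot\frac{(3jT)^k}{k!}\le(3ej)^d\theta^{d-1}\big(6e\Lambda\theta^{1/2}\big)^k\le\big(3ej\,e^{-(j-1)/4}\big)^d\theta^{d-1}.$$
The first inequality uses $d/r\le\Lambda$ and $T\le d\theta^{1/2}$. The second uses $6e\Lambda\theta^{1/4}\le1$ and $\theta^r\le e^{-d}$. As $\sum_{j\ge1}je^{-(j-1)/4}<20.5$,
$$p+\theta^d\le(1+e^2+61.5e)^d\theta^{d-1}\le180^d\theta^{d-1}\le\tfrac12.$$

By (8), the rate of the signal is at most $2(p+\theta^d)/T$. Since $\tau/T=\theta^{1/d}$, it follows that $F(\tau)\le2\cdot180^d\theta^\beta\le(2^{11}\theta)^\beta$. This proves (7).

*Inversion.* Let $y=(ah)^{1/\beta}$ and $\tau^*=\gamma^*\lambda h$. The claim is that $\tau^*\asymp ah+my$.

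If $y<2^{-18}$, then (6) gives $\tau^*\le2^{18}dy$. Otherwise, Theorem 1(i) with $\kappa=1/2$ gives $\tau^*\le2ah+6m\le2ah+6\cdot2^{18}my$.

Conversely, $F(\tau)\le\tau$ gives $\tau^*\ge ah$, and (7) gives $\tau^*\ge10^{-12}d\min\{1,y\}$. This settles the case $y\le1$. For $y>1$, use in addition $my\le m(1+ah/\beta)\le m+2ah$. $\square$

**Remark 1.** The exponent can be read from the construction. For fixed $m$ and small $\tau$, a path phase reduces the disagreement by a fraction of order $T^{m-1}$, and a recall phase by a fraction of order $\tau^{m-2}$. These balance at $T=\tau^{(m-2)/(m-1)}$, which gives a rate of order $\tau^{(m-2)^2/(m-1)}$. Estimate (6) shows that no signal is slower in order of magnitude.

**Remark 2.** Theorem 2 is false if $h$ is only an average dwell time in the sense of Hespanha and Morse (1999). Follow a path phase of length $2\tau$ by an arbitrarily short phase in which position $d$ listens to 0 with weight 1, and positions $1,\dots,d-1$ listen to $d$ with a sufficiently large weight. The particle then survives each round with probability at least $1-(2\tau)^d/d!$, up to an arbitrarily small error.

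For fixed $m,a,\lambda$, the gain must therefore grow at least like $h^{-(m-2)/(m-1)}$ as $h\to0$. For three agents this is $h^{-1/2}$, against $h^{-1/3}$ in Theorem 2. Thus no criterion that remains valid under average dwell time can give (1). This includes the usual multiple Lyapunov function estimate with one decay rate and one jump factor.

## 7 Consensus under Switching without Dwell Time

By Theorem 2, $\gamma^*\to\infty$ as $h\to0$, so the gap and $m$ alone do not determine a sufficient gain. A bound on the weights can take the place of (A2).

**(A4)** $L(t)$ switches finitely often on bounded intervals, and $\alpha_{ij}(t)\le M\lambda$ for all $i,j,t$.

Let $\rho^\circ(M)$ be the infimum of the rates under (A1) and (A4) with $\lambda=1$, and put $\gamma^\circ=a/(\lambda\rho^\circ(M))$. As in Lemma 4, every gain above $\gamma^\circ$ gives exponential consensus for all signals satisfying (A1) and (A4). Every smaller gain fails for some such signal.

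**Theorem 3.** *Under (A1), (A3) and (A4), for fixed $m\ge3$ and $M\to\infty$,*
$$\gamma^\circ=\frac a\lambda\,M^{\frac{(m-2)^2}{m-1}+o(1)}.$$

**Proof:** Note that $(m-2)^2/(m-1)=\beta-1$. Use the signal in the proof of (7) with $\theta=(\ln M)/M$. For large $M$ its heavy weight is below $M$, so $\rho^\circ(M)=O\big((M^{-1}\ln M)^{\beta-1}\big)$.

For the opposite bound, fix $\epsilon>0$. Below, $c$ denotes positive constants that depend only on $m$ and $\epsilon$. Call an interval of activity exactly 1 a block. Since the gap is at least 1, we have $\prod_k\mu_k\ge\max_k|\mu_k|\ge\mathrm{tr}\,L/d$. Also $\mathrm{tr}\,L\le m^2M$. Hence (D4) gives
$$\sum_{\mathcal T}\Big(\prod_{(i,j)\in\mathcal T}\alpha_{ij}\Big)^{1/d}\ge(\mathrm{tr}\,L/d)^{1/d}\ge cM^{-(d-1)/d}\,\mathrm{tr}\,L.$$
Integrate over a block and apply Hölder's inequality. For some tree $\mathcal T$, the matrix $U$ of (D2) then satisfies
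$$\prod_{(i,j)\in\mathcal T}U_{ij}\ge cM^{-(d-1)}.$$

Each factor is at most 1, and therefore at least $M^{-d}$ for large $M$. Round each factor down to an integer power of $M^{-\epsilon}$, and set all entries outside $\mathcal T$ to zero. The resulting matrix $\tilde U\le U$ takes at most $n_1$ values, where $n_1$ depends only on $m$ and $\epsilon$.

Among $n_2=dn_1$ consecutive blocks, some $d$ have the same $\tilde U$. By (D2), the transition matrix of these $n_2$ blocks is at least $e^{-n_2}(I+\tilde U)^d$. In $(I+\tilde U)^d$, every entry in the column of the root is at least the product of the rounded tree weights. So every interval of activity at least $n_2$ satisfies
$$1-\delta(W)\ge cM^{-(d-1)-d\epsilon}.\tag{9}$$

Now consider any interval of length $T=M^{-(d-1)/d}$. If its activity is below $n_2$, it contains an interval of length $T/n_2$ and activity at most 1. Lemma 3 then gives $1-\delta(W)\ge cT^d$, so (9) holds in this case too. Dividing by $T$ gives $\rho^\circ(M)\ge cM^{-(\beta-1)-d\epsilon}$, and $\epsilon$ is arbitrary. $\square$

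## 8 Numerical Example

Take three agents with the matrix used by Ong and Canyakmaz (2022),
$$A=\begin{bmatrix}-1.5&2\\-1.28&1.7\end{bmatrix},$$
which has one Jordan block with $a=0.1$. Let $\lambda=1$ and $\Phi=0.8I_2$. This gain is eight times the threshold for a fixed graph or for undirected switching.

If $h=15$, Theorem 1(i) with $\kappa=0.8$ gives $\gamma^*\le(1.5+\ln9+\ln108)/12<0.70$. The gain therefore works for every network satisfying (A1) and (A2).

Now let $h=0.01$. Use the rounds of Section 6 with $r=\ell=1$, heavy weight $\omega=1000$, and phases of lengths $0.15$ and $0.01$. In time rescaled by $\gamma=0.8$, these lengths are $T=0.12$ and $\tau=0.008$.

Start $\dot x=-Lx$ from $(0,1,1)$. The path phase leads to $(0,y_1,y_2)$ with $y_1=e^{-T}$ and $y_2=(1+T)e^{-T}$. After the recall phase, the two nonzero states are
$$e^{-\tau}y_2\quad\text{and}\quad e^{-\tau}y_2+\frac{e^{-\tau}-\omega e^{-\omega\tau}}{\omega-1}\,y_2+e^{-\omega\tau}y_1.$$
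Since $\omega e^{-\omega\tau}<0.34$, both are at least $1.12e^{-0.128}$. By nonnegativity, this factor applies in every round.

The open-loop growth over one round is $e^{0.016}$, and $1.12e^{-0.112}>1.001$. So the disagreement along the eigenvector of $A$ diverges exponentially, although each graph on its own gives consensus at rate $0.7$. Adding weak edges as in Lemma 4 makes all the graphs strongly connected without removing the divergence.

## 9 Conclusions

For the modal controller, the gap, the dwell time and the number of agents suffice to choose a gain for every directed switching network with those data. The critical gain has been determined up to absolute constants. When the dwell time is replaced by a weight bound, its exponent has been determined for each fixed number of agents.

The lower bounds concern this controller structure and the worst admissible network. They do not exclude smaller gains for a known set of graphs or for other controllers. The exact constant as $h\to0$, and the factor between 1 and 2 in Theorem 1(iii), remain open.

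## 10 Appendix

**Proof of Lemma 1:** For $0\le k\le d$, let $b_k$ be the measure on $[0,\infty)$ with Laplace transform
$$H_k(s)=\prod_{j=1}^k\frac{s-\mu_j}{s+\bar\mu_j}=\prod_{j=1}^k\Big(1-\frac{2\,\mathrm{Re}\,\mu_j}{s+\bar\mu_j}\Big).$$
Each factor has modulus at most 1 on $\mathrm{Re}\,s\ge0$ and at most $q$ on $\mathrm{Re}\,s\ge-\kappa$. By (P2),
$$\int|b_k|(du)\le2k+1,\qquad\int e^{\kappa u}|b_k|(du)\le(2k+1)q^k.\tag{10}$$
The spectrum is closed under conjugation, so $b_d$ is real and $H_d(s)H_d(-s)=1$. Hence the convolution of $b_d$ with its reflection is the unit mass at zero.

Let $E(t)$ be $e^{-Lt}$ acting on the disagreement space for $t\ge0$, and zero for $t<0$. Define $G(t)=\int E(t+u)\,b_d(du)$. By (D1) and (10), $\|G(t)\|\le2d+1$ for all $t$. For $t\ge0$, the Cayley–Hamilton theorem gives $G(t)=E(t)H_d(L)=0$. The convolution identity gives $E(t)=\int G(t-u)\,b_d(du)$, and therefore
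$$\delta(e^{-Lt})\le(2d+1)\,|b_d|\big((t,\infty)\big).$$

The difference $b_k-b_{k-1}$ is the convolution of $b_{k-1}$ with the density $-2(\mathrm{Re}\,\mu_k)e^{-\bar\mu_ku}$. Its variation on $(t,\infty)$ is at most
$$2\int e^{-\kappa(t-u)}|b_{k-1}|(du)\le2(2k-1)q^{k-1}e^{-\kappa t}.$$
Summing over $k$ gives $|b_d|((t,\infty))\le2d^2q^{d-1}e^{-\kappa t}$. Finally, $2d^2(2d+1)\le4m^3$. $\square$

**Proof of Lemma 2:** Put $s=2d/t$ and
$$R=s(sI+L)^{-1}=\int_0^\infty se^{-su}e^{-Lu}\,du\ge0.$$
By (2), $e^{-L(t+u)}\le e^{su/2}e^{-Lt}$. Hence $Re^{-Lt}\le2e^{-Lt}$, and so $R^ke^{-Lt}\le2^ke^{-Lt}$ for all $k\ge0$.

Let $\pi$ be the probability vector with $\pi'L=0$. Since zero is a simple eigenvalue, $\prod_k(I-L/\mu_k)=1_m\pi'$. Multiply this identity by $R^de^{-Lt}$ and use $LR=s(I-R)$ to get
$$1_m\pi'=\prod_{k=1}^d\Big[\Big(1+\frac s{\mu_k}\Big)R-\frac s{\mu_k}I\Big]e^{-Lt}.$$
Expanding the product and taking absolute values of the coefficients gives
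$$1_m\pi'\le\prod_{k=1}^d\Big(2+\frac{6d}{t|\mu_k|}\Big)e^{-Lt}.$$
By Definition 2,
$$1-\delta(e^{-Lt})\ge8^{-d}\prod_k\min\{1,t|\mu_k|/d\}.$$
All $|\mu_k|$ are at least 1, and the largest is at least $\mathrm{tr}\,L/d$. $\square$

**Proof of Lemma 3:** Fix one Laplacian $L$ with gap at least 1, and two disjoint nonempty sets $S_1,S_2$ of agents. Let
$$\sigma=\sum_{l=1}^2\ \sum_{i\in S_l,\,j\notin S_l}\alpha_{ij}.$$
Start one particle in each set. The probabilities that they leave their sets within time $d$ sum to at most $d\sigma$, so $\delta(e^{-Ld})\ge1-d\sigma$. Since $\mathrm{tr}\,L\ge d$, Lemma 2 with $t=d$ yields $\sigma\ge8^{-d}/d$.

Split the given interval into $d$ equal parts, numbered from last to first. By (D2),
$$W\ge e^{-1}(I+U_1)\cdots(I+U_d).$$
Integrate the bound on $\sigma$ over part $k$. For any disjoint nonempty $S_1,S_2$, this gives $l$, $i\in S_l$ and $j\notin S_l$ with
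$$[U_k]_{ij}\ge\varepsilon:=\frac T{m^48^d}.$$
Here $\varepsilon\le1$, because the activity is at most 1.

The remaining step is a weighted form of the argument of Charron-Bost et al. (2015) for products of rooted graphs. Given agents $i_1\ne i_2$, start with $S_l=\{i_l\}$. For $k=1,\dots,d$, if the sets are still disjoint, add to $S_l$ the agent $j$ just found. After step $k$, row $i_l$ of $(I+U_1)\cdots(I+U_k)$ is at least $\varepsilon^k$ on $S_l$, for $l=1,2$.

After $d$ steps the sets intersect, since otherwise they would contain $m+1$ distinct agents. So any two rows of $W$ have a common column in which both entries are at least $e^{-1}\varepsilon^d$. The claim follows from Definition 2. $\square$
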